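\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\Argmin}{Argmin}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem{algo}{Algorithm}

\begin{document}
\title{\textbf{On the Necessity of the Local Error Bound Condition for Fast Convergence of the\\ Cubic Regularization Method}}
\author{Claude}
\date{Autonomous unpublished manuscript}
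\maketitle

\begin{abstract}
Under a local error bound (EB) condition, the cubic regularization (CR) method converges Q-quadratically, even to non-isolated minimizers. The method follows negative curvature and therefore avoids strict saddle points from every initial point. We ask whether it can likewise avoid the minimizers at which the EB condition fails, and we show that the answer is decided by the smoothness of the objective. If the objective has a Lipschitz third derivative and the Kurdyka--\L{}ojasiewicz property, then every such minimizer is the limit of a CR sequence whose error after $k$ steps is at least $c/k^2$. For these functions the EB condition is thus necessary for quadratic convergence from all nearby initial points, and even for linear convergence. The smoothness requirement is sharp: for every $\alpha<1$ we give a rational function of class $C^{3,\alpha}$ that violates the EB condition at a minimizer, although every CR sequence started nearby converges Q-quadratically. For analytic objectives we also determine the exact asymptotics of the slow sequences. We apply the results to phase retrieval and low-rank matrix recovery.
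\end{abstract}

\section{Introduction}\label{sec:intro}
Let $f:\RR^n\to\RR$ be twice continuously differentiable. The cubic regularization (CR) method \cite{G81,NP06,CGT11} solves the problem
\[
\min_{x\in\RR^n} f(x)
\]
by repeatedly moving from the current point $x$ to a global minimizer of the model
\begin{equation}\label{eq:model}
f_\sigma(y;x)=f(x)+\nabla f(x)^T(y-x)+\frac12(y-x)^T\nabla^2f(x)(y-x)+\frac{\sigma}{6}\|y-x\|^3 .
\end{equation}
Its accumulation points belong to the set $\cX=\{x:\nabla f(x)=0,\ \nabla^2f(x)\succeq0\}$ of second-order critical points. Yue, Zhou and So \cite{YZS19} proved that the iterates converge Q-quadratically if there are $\kappa,\rho>0$ such that
\begin{equation}\label{eq:eb}
\dist(x,\cX)\le\kappa\|\nabla f(x)\|\quad\mbox{whenever }\dist(x,\cX)\le\rho .
\end{equation}
This local error bound (EB) condition allows non-isolated solutions. Rebjock and Boumal \cite{RB23} showed that around a local minimizer it is equivalent to the Polyak--\L{}ojasiewicz and Morse--Bott conditions (see also \cite{F20}), and they extended the quadratic rate to inexact steps. Without the EB condition, Zhou, Wang and Liang \cite{ZWL18} obtained upper bounds on the error from the Kurdyka--\L{}ojasiewicz (K\L) property. All these conditions are sufficient ones, while lower bounds such as that of \cite{CGT10} concern specially constructed functions. They leave open what a failure of \eqref{eq:eb} implies for a given $f$.

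\begin{defi}
A point $\bar x\in\cX$ is \emph{regular} if there is a $\kappa>0$ such that $\dist(x,\cX)\le\kappa\|\nabla f(x)\|$ for all $x$ near $\bar x$. Otherwise it is \emph{singular}.
\end{defi}

Singular minimizers often form a small part of the solution set. For $f(x,y)=x^2y^2$, the minimizers are the two axes and only the origin is singular. Gradient descent reaches the origin along the diagonals, which are ridges on which the Hessian has a negative eigenvalue. The CR method, however, is able to leave such a ridge. This is why it avoids strict saddle points from \emph{every} initial point, and why \eqref{eq:eb} need only be imposed around $\cX$ and not around all critical points. This suggests the following question.
\begin{quote}
\emph{Can the CR method also avoid singular minimizers, and so converge quadratically from every initial point although the EB condition fails?}
\end{quote}

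In this paper we prove that it cannot if $f$ is of class $C^{3,1}$ and has the K\L{} property, as all analytic functions do. For such $f$, every singular local minimizer $\bar x$ is the limit of a CR sequence with $\|x^k-\bar x\|\ge c/k^2$. This holds however the regularization parameters are prescribed within a compact subinterval of $(0,\infty)$, and however ties in the subproblems are broken (Theorem~\ref{thm:main}). It yields a converse to the theorem of \cite{YZS19} (Corollary~\ref{cor:global}). With any less H\"older smoothness the answer changes. For each $\alpha<1$ we construct a $C^{3,\alpha}$ rational function with a singular minimizer that is the limit of no nonconstant CR sequence started nearby. All these sequences converge Q-quadratically to other minimizers (Theorem~\ref{thm:sharp}). In particular, the converse is false under the Lipschitz Hessian assumption customary for the CR method.

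For analytic $f$ we go further. Every CR sequence that converges to a local minimizer either does so Q-quadratically or has an error of exact order $k^{-2/(l-3)}$, where $l$ belongs to a finite set of rationals not smaller than $4$. At a singular minimizer, the smallest possible $l$ is attained with an explicit leading constant (Theorem~\ref{thm:rate}).

The closest earlier results concern first-order dynamics. The Polyak--\L{}ojasiewicz inequality is necessary for gradient descent to contract the objective gap by a uniform factor \cite{AKZ23}. Our question assumes no uniformity in the initial point, and Theorem~\ref{thm:sharp} shows that this matters. Josz and Ouyang \cite{JO25} proved that gradient descent can reach any local minimum of a smooth semialgebraic function. For evolution equations, slowly converging solutions were constructed by Lyapunov--Schmidt reduction in \cite{AS88,CCR15}. Their rates were classified by Choi and Hung \cite{CH24}, who built on the work of Kurdyka, Mostowski and Parusi\'nski \cite{KMP00}. We use the same reduction, and Theorem~\ref{thm:rate} is a counterpart of those results. The new difficulty is that a CR step globally minimizes a nonconvex model, so the iteration map is multivalued and in general has no continuous selection. We find an invariant set on which negative curvature is too weak to cause a discontinuity, and then apply degree theory to the map that sends an initial point to its limit.

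Section~\ref{sec:CR} reviews the CR method, and Section~\ref{sec:eb} expresses the EB condition through a reduced function. Section~\ref{sec:slow} contains the results on slow convergence, and Section~\ref{sec:sharp} shows that their assumptions are sharp. Section~\ref{sec:app} gives applications, and Section~\ref{sec:concl} concludes.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\BB(x;\rho)$ for a closed ball, and $D^jf$ for the $j$-th derivative. A function is of class $C^{3,\alpha}$ if $D^3f$ is locally $\alpha$-H\"older continuous. The relation $a_k\sim b_k$ means $a_k/b_k\to1$, and $a\asymp b$ means $ca\le b\le Ca$. The positive constants $c,C$, and those implicit in $O(\cdot)$, may change from line to line but never depend on the point or the iteration index. A sequence $x^k\to\bar x$ converges \emph{Q-quadratically} if $\|x^{k+1}-\bar x\|\le C\|x^k-\bar x\|^2$ for large $k$. We call it \emph{slow} if
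\[
\liminf_{k\to\infty}k^2\|x^k-\bar x\|>0 .
\]

\section{The Cubic Regularization Method}\label{sec:CR}
Throughout the paper, $0<\smin\le\smax<\infty$ are arbitrary fixed numbers, and $\sigma$ always lies in $[\smin,\smax]$.

\begin{algo}[The Cubic Regularization Method]\label{alg}
\normalfont Given $x^0$, for $k=0,1,\ldots$ choose $\sigma_k\in[\smin,\smax]$ and $x^{k+1}\in\Argmin_y f_{\sigma_k}(y;x^k)$ such that
\begin{equation}\label{eq:test}
f(x^{k+1})\le f_{\sigma_k}(x^{k+1};x^k).
\end{equation}
\end{algo}

We call the output a \emph{CR sequence} and put $s^k=x^{k+1}-x^k$. The method analyzed in \cite{YZS19} is the case $\smin\le L$, $\smax=2L$, where $L$ is a Lipschitz constant of $\nabla^2f$. For a single step from $x$ to a global minimizer $x^+$ of \eqref{eq:model}, we write
\[
g=\nabla f(x),\qquad H=\nabla^2f(x),\qquad s=x^+-x,\qquad \lambda=\tfrac{\sigma}{2}\|s\|.
\]

\begin{fact}[{\cite[Theorem 3.1]{CGT11}, \cite{NP06}}]\label{fact:opt}
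We have
\begin{equation}\label{eq:opt}
g+(H+\lambda I)s=0,\qquad H+\lambda I\succeq0,
\end{equation}
and $x^+$ is the only global minimizer if $H+\lambda I\succ0$. Moreover, $f(x)-f_\sigma(x^+;x)\ge\frac{\sigma}{12}\|s\|^3$. If $\nabla^2f$ is $L$-Lipschitz on $[x,x^+]$, then $\|\nabla f(x^+)\|\le\frac{\sigma+L}{2}\|s\|^2$.
\end{fact}

The next result is stated globally in \cite{YZS19}, but its proof uses the hypotheses only near $\bar x$.

\begin{fact}[{\cite[Lemma 1 and the proof of Theorem 2]{YZS19}}]\label{fact:yzs}
Let $\nabla^2f$ be Lipschitz near $\bar x\in\cX$.
\begin{enumerate}
\item[(i)] There is a $c_1>0$ such that $\|s\|\le c_1\dist(x,\cX)$ for every step from a point $x$ near $\bar x$.
\item[(ii)] If $\bar x$ is regular, then every CR sequence converging to $\bar x$ does so Q-quadratically.
\end{enumerate}
\end{fact}

We shall work under the following assumption.

\begin{ass}[K\L{} Property]\label{ass:kl}
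The point $\bar x$ is a local minimizer of $f$, and $\nabla^2f$ is $L$-Lipschitz near $\bar x$. There is a continuous concave function $\psi$ on an interval $[0,t_0)$, with $\psi(0)=0$ and $\psi'>0$ on $(0,t_0)$, such that
\[
\psi'\big(f(x)-f(\bar x)\big)\|\nabla f(x)\|\ge1\quad\mbox{for all $x$ near $\bar x$ with }f(x)>f(\bar x).
\]
\end{ass}

Such a $\psi$ exists if $f$ is semialgebraic or, more generally, definable in an o-minimal structure \cite{K98}. If $f$ is analytic, one can take $\psi(t)=Ct^{1/b}$ for any sufficiently large $b$ \cite{L63}. Whenever Assumption~\ref{ass:kl} is in force, we normalize $\bar x=0$ and $f(\bar x)=0$. Near the origin, the conditions $f(x)=0$, $\nabla f(x)=0$ and $x\in\cX$ are then equivalent. Since $t\psi'(t)\le\psi(t)$, we also have
\begin{equation}\label{eq:fg}
f(x)\le\psi(f(x))\,\|\nabla f(x)\| .
\end{equation}

CR sequences are known to have finite length under the K\L{} property \cite[Theorem 3]{ZWL18}. We need a version that is uniform in the initial point, and we include the standard argument.

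\begin{lem}\label{lem:length}
Suppose that Assumption~\ref{ass:kl} holds. Every finite or infinite CR sequence with $x^0$ sufficiently close to $0$ satisfies
\[
\sum_k\|s^k\|\le\omega(f(x^0)),\qquad\mbox{where }\ \omega(t)=C\big(t^{1/3}+\psi(t)\big).
\]
If the sequence is infinite, it converges to a point of $\cX$ at which $f=0$.
\end{lem}
\begin{proof}
Take a ball $\BB(0;\rho)$ on which $f\ge0$ and on which Assumption~\ref{ass:kl} and Fact~\ref{fact:yzs}(i) apply. Suppose that it contains $x^0,\ldots,x^N$, and put $\psi_k=\psi(f(x^k))$. If $1\le k<N$ and $s^k\ne0$, then $f(x^k)>0$, and concavity and Fact~\ref{fact:opt} give
\[
\psi_k-\psi_{k+1}\ge\frac{f(x^k)-f(x^{k+1})}{\|\nabla f(x^k)\|}\ge c\,\frac{\|s^k\|^3}{\|s^{k-1}\|^2}.
\]
By the AM--GM inequality, $\|s^k\|\le\frac23\|s^{k-1}\|+C(\psi_k-\psi_{k+1})$, which also holds if $s^k=0$. Summing and using $\|s^0\|^3\le Cf(x^0)$, we get $\sum_{k<N}\|s^k\|\le\omega(f(x^0))$. If $\|x^0\|+\omega(f(x^0))\le\rho/(1+c_1)$, it follows that $\|x^N\|\le\rho/(1+c_1)$, and hence $\|x^{N+1}\|\le\rho$. The bound now follows by induction. The limit of an infinite sequence is critical by Fact~\ref{fact:opt}.
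\end{proof}

\section{The Error Bound and the Reduced Function}\label{sec:eb}
In this section we separate the degenerate directions at a minimizer from the others, and we bound the negative curvature nearby. We use one more derivative than before.

\begin{ass}\label{ass:smooth}
The function $f$ is of class $C^{3,1}$ near $\bar x$.
\end{ass}

Let $H_0=\nabla^2f(0)$ and $K=\ker H_0$, and let $P$ and $Q$ be the orthogonal projections onto $K$ and $K^\perp$. By the implicit function theorem, the solutions of $Q\nabla f(x)=0$ near $0$ are the points $u+\gamma(u)$, where $u\in K$ and $\gamma$ is a $C^2$ map into $K^\perp$. We have $\gamma(0)=0$ and $D\gamma(0)=0$, so $\gamma(u)=O(\|u\|^2)$. The \emph{reduced function} on $K$ and its gradient are
\[
\varphi(u)=f(u+\gamma(u))\ge0,\qquad \nabla\varphi(u)=P\nabla f(u+\gamma(u))=\nabla f(u+\gamma(u)).
\]
This is the Lyapunov--Schmidt reduction, and the graph of $\gamma$ is the Morse ravine of \cite{DDJ24}. Part (iii) below is a form of the known equivalence between the EB and Morse--Bott conditions \cite{RB23}.

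\begin{prop}\label{prop:red}
Suppose that Assumptions~\ref{ass:kl} and~\ref{ass:smooth} hold. For $x$ near $0$, put $u=Px$ and $w=Qx-\gamma(u)$.
\begin{enumerate}
\item[(i)] $D^3f(0)$ vanishes on $K\times K\times K$. Moreover, $\|\nabla\varphi(u)\|\le C\|u\|^3$ and $\|\nabla\varphi(u)\|^2\le C\|u\|\varphi(u)$.
\item[(ii)] $\|w\|\le C\|Q\nabla f(x)\|$, \ $\|P\nabla f(x)-\nabla\varphi(u)\|\le C\|x\|\|w\|$, \ and \ $0\le f(x)-\varphi(u)\le C\|w\|^2$.
\item[(iii)] The origin is regular if and only if $\varphi$ vanishes on a neighborhood of $0$ in $K$.
\end{enumerate}
\end{prop}
\begin{proof}
(i) For $v\in K$ and small $t$ of either sign, $0\le f(tv)=\frac{t^3}{6}D^3f(0)[v,v,v]+O(t^4)$. Hence the cubic form vanishes on $K$, and the first claim follows by polarization. Substituting $y=u+\gamma(u)=u+O(\|u\|^2)$ into $P\nabla f(y)=\frac12PD^3f(0)[y,y]+O(\|y\|^3)$ gives the second. Since $\varphi$ is $C^3$ and $\nabla^2\varphi(0)=0$, there is a $c_2>0$ such that $\|\nabla^2\varphi\|\le c_2\|u\|$ on $\BB(0;2\|u\|)$. For small $u\ne0$, the third claim follows from
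\[
0\le\varphi\Big(u-\frac{\nabla\varphi(u)}{c_2\|u\|}\Big)\le\varphi(u)-\frac{\|\nabla\varphi(u)\|^2}{2c_2\|u\|}.
\]

(ii) On the segment from $u+\gamma(u)$ to $x$, the Hessian is uniformly positive definite on $K^\perp$, and $P\nabla^2f=O(\|x\|)$. Integrate along this segment, noting that $\nabla f(u+\gamma(u))\in K$ is orthogonal to $w$.

(iii) If $\varphi\equiv0$, then $u+\gamma(u)\in\cX$, so $\dist(x,\cX)\le\|w\|\le C\|\nabla f(x)\|$. Conversely, suppose that $0$ is regular. Let $\hat y\in\cX$ be a nearest point to $y=u+\gamma(u)$. Since $\|\hat y\|\le2\|y\|$,
\[
\|y-\hat y\|\le\kappa\|\nabla f(y)\|=\kappa\|P\nabla f(y)-P\nabla f(\hat y)\|\le C\|y\|\|y-\hat y\| .
\]
Hence $y\in\cX$ and $\varphi(u)=0$ for all small $u$.
\end{proof}

The following inequality for nonnegative $C^{3,1}$ functions is classical; estimates of this type go back to \cite{FP78}.

\begin{lem}\label{lem:curv}
Under Assumptions~\ref{ass:kl} and~\ref{ass:smooth}, we have $\nabla^2f(x)\succeq-C\sqrt{f(x)}\,I$ for $x$ near $0$.
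\end{lem}
\begin{proof}
For a unit vector $v$ and small $t$,
\[
0\le f(x+tv)+f(x-tv)\le2f(x)+t^2v^T\nabla^2f(x)v+Ct^4 .
\]
Take $t=f(x)^{1/4}$ if $f(x)>0$, and let $t\to0$ otherwise.
\end{proof}

\section{Slow Convergence of the CR Method}\label{sec:slow}
In this section we prove that the CR method cannot avoid a singular minimizer, and then we compute the resulting rates. Assumptions~\ref{ass:kl} and~\ref{ass:smooth} hold throughout.

\subsection{An Invariant Set}
Define
\[
\cC=\{x:\|\nabla f(x)\|\le M\|P\nabla f(x)\|\},\qquad M=2+2L/\smin .
\]
This set contains the graph of $\gamma$. Our first lemma shows that a step which is long compared with the gradient ends in $\cC$.

\begin{lem}\label{lem:enter}
There is an $\epsilon_0>0$ with the following property. If $s\neq0$ and $e:=\|x\|+\|g\|/\|s\|\le\epsilon_0$, then
\begin{equation}\label{eq:enter}
\begin{gathered}
Qs=O(e\|s\|),\qquad P\nabla f(x^+)=-\lambda s+O(e\|s\|^2),\\
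f(x^+)=f(x)+g^Ts+\tfrac12s^THs+O(e\|s\|^3).
\end{gathered}
\end{equation}
Moreover, the step passes the test \eqref{eq:test}, and $x^+\in\cC\setminus\cX$.
\end{lem}
\begin{proof}
By Fact~\ref{fact:yzs}(i), both $\|s\|$ and $\lambda$ are $O(\|x\|)$. Thus \eqref{eq:opt} gives
\begin{equation}\label{eq:H0}
g+H_0s=-(H-H_0+\lambda I)s=O(\|x\|\|s\|).
\end{equation}
Hence $H_0s=O(e\|s\|)$, which proves the first estimate. On $[x,x^+]$ we have $D^3f=D^3f(0)+O(\|x\|)$. By Proposition~\ref{prop:red}(i), it follows that on this segment $PD^3f[s,s]=O(e\|s\|^2)$ and $D^3f[s,s,s]=O(e\|s\|^3)$. Taylor's formula and $P(g+Hs)=-\lambda s+\lambda Qs$ now give the other two estimates.

For small $\epsilon_0$, the last estimate implies \eqref{eq:test}, and the second implies $\|P\nabla f(x^+)\|\ge\frac\sigma4\|s\|^2>0$. Since $\|\nabla f(x^+)\|\le\frac{\sigma+L}2\|s\|^2$, we conclude that $x^+\in\cC\setminus\cX$.
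\end{proof}

The next lemma is the key step. It shows that on $\cC$ the negative curvature is negligible compared with the shift $\lambda$.

\begin{lem}\label{lem:cone}
There is a $\rho_0>0$ such that, for every $x\in\cC\cap\BB(0;\rho_0)$ and every $\sigma$, the model \eqref{eq:model} has a unique global minimizer $x^+=T_\sigma(x)$. This point passes the test \eqref{eq:test} and lies in $\cC$, and $T_\sigma$ is continuous on $\cC\cap\BB(0;\rho_0)$. If $x\in\cX$, then $x^+=x$. If $x\notin\cX$, then $x^+\notin\cX$, and $u=Px$, $u^+=Px^+$ and $p=u^+-u$ satisfy
\begin{align}
&x=u+O(\|u\|^2),\qquad f(x)=(1+O(\|u\|))\,\varphi(u),\label{eq:a}\\
&\nabla\varphi(u^+)=-\tfrac\sigma2\|p\|p+O(\|u\|\|p\|^2),\label{eq:b}\\
&0<\|p\|\le C\|u^+\|^{3/2}=O(\|u\|^{3/2}),\label{eq:c}\\
&f(x)-f(x^+)\ge(1-C\zeta(x))\,\|\nabla\varphi(u^+)\|\,\|p\|,\label{eq:d}
\end{align}
where $\zeta(x)=\big(\|x\|+\psi(f(x))\big)^{1/2}$.
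\end{lem}
\begin{proof}
If $x\in\cX$, then $x$ is clearly the unique minimizer of the model. Let $x\notin\cX$, and let $x^+$ be any global minimizer. Then $s\ne0$ by \eqref{eq:opt}. Relation \eqref{eq:H0} holds for every step from a point near $0$. Applying $P$ to it gives $Pg=O(\|x\|\|s\|)$, and so $g=O(\|x\|\|s\|)$ because $x\in\cC$. Thus Lemma~\ref{lem:enter} applies with $e=O(\|x\|)$. In particular, \eqref{eq:test} holds and $x^+\in\cC\setminus\cX$.

We next prove uniqueness. By \eqref{eq:fg}, Fact~\ref{fact:opt} and $f(x^+)\le f(x)$, we have $f(x^+)\le C\psi(f(x))\|s\|^2$. Both $g$ and $Hs=-g-\lambda s$ are $O(\|x\|\|s\|)$, so \eqref{eq:enter} gives $f(x)-f(x^+)=O(\|x\|\|s\|^2)$. Adding these bounds, we get $f(x)\le C\zeta(x)^2\|s\|^2$. Lemma~\ref{lem:curv} then yields
\begin{equation}\label{eq:key}
H\succeq-C\zeta(x)\lambda I .
\end{equation}
Since $\zeta(x)\to0$ as $x\to0$, we have $H+\lambda I\succ0$ if $\rho_0$ is small, and uniqueness follows from Fact~\ref{fact:opt}. The map $T_\sigma$ is bounded by Fact~\ref{fact:yzs}(i). Its graph is closed because the model is jointly continuous in $(y,x)$. Hence it is continuous.

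It remains to prove the estimates. As $x\in\cC$, Proposition~\ref{prop:red}(ii) gives $\|w\|\le C\|P\nabla f(x)\|$ and
\begin{equation}\label{eq:Pg}
\nabla\varphi(u)=P\nabla f(x)+O(\|x\|\,\|P\nabla f(x)\|).
\end{equation}
Thus $\|w\|\le C\|\nabla\varphi(u)\|$, and \eqref{eq:a} follows from Proposition~\ref{prop:red}(i),(ii). To obtain \eqref{eq:b}, apply \eqref{eq:Pg} at $x^+\in\cC$, and use \eqref{eq:enter} together with $p=s+O(\|x\|\|s\|)$. Next, \eqref{eq:b} gives $\|p\|^2\le C\|\nabla\varphi(u^+)\|\le C\|u^+\|^3$. Since $\|u^+\|\le(1+c_1)\|x\|$, this proves \eqref{eq:c}. Finally, \eqref{eq:opt}, \eqref{eq:enter} and \eqref{eq:key} give
\[
f(x)-f(x^+)=\lambda\|s\|^2+\tfrac12s^THs+O(\|x\|\|s\|^3)\ge(1-C\zeta(x))\lambda\|s\|^2 .
\]
By \eqref{eq:b}, $\lambda\|s\|^2=(1+O(\|x\|))\|\nabla\varphi(u^+)\|\|p\|$, and \eqref{eq:d} follows.
\end{proof}

\subsection{Necessity of the EB Condition}
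We can now prove the main result. The continuity of the limit map used below is a discrete analogue of \L{}ojasiewicz's retraction by the gradient flow \cite{L63}.

\begin{thm}\label{thm:main}
Suppose that Assumptions~\ref{ass:kl} and~\ref{ass:smooth} hold.
\begin{enumerate}
\item[(i)] If $\bar x$ is singular, then for every sequence $\{\sigma_k\}\subset[\smin,\smax]$ and every neighborhood of $\bar x$, there is a slow CR sequence with these parameters that lies in the neighborhood and converges to $\bar x$. At each of its iterates and for every $\sigma$, the model has a unique global minimizer, and this minimizer passes the test \eqref{eq:test}.
\item[(ii)] Every CR sequence that converges to $\bar x$ is either slow or Q-quadratically convergent.
\end{enumerate}
Consequently, $\bar x$ is regular if and only if all CR sequences converging to $\bar x$ do so Q-quadratically, and this holds if and only if none of them is slow.
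\end{thm}
\begin{proof}
We first observe that a CR sequence which converges to $0$ and eventually lies in $\cC\setminus\cX$ is slow. Indeed, for large $k$ the numbers $r_k=\|Px^k\|$ are positive by \eqref{eq:a}. The convexity of $t\mapsto t^{-1/2}$ and \eqref{eq:c} give
\begin{equation}\label{eq:slow}
r_{k+1}^{-1/2}-r_k^{-1/2}\le\tfrac12r_{k+1}^{-3/2}(r_k-r_{k+1})\le C .
\end{equation}
Hence $\|x^k\|\ge r_k\ge c/k^2$ for large $k$.

(i) By Proposition~\ref{prop:red}(iii), $K\neq\{0\}$. Let $\cD=K\cap\BB(0;\rho)$, and let $\partial\cD$ be its boundary in $K$. For $v\in\cD$ define
\[
x^0(v)=v+\gamma(v),\qquad x^{k+1}(v)=T_{\sigma_k}(x^k(v)),\qquad u^k(v)=Px^k(v).
\]
Let $\rho$ be small. By Lemmas~\ref{lem:length} and~\ref{lem:cone} and induction, these are CR sequences that remain in $\cC\cap\BB(0;\rho_0)$ and in the prescribed neighborhood. Each map $x^k$ is continuous on $\cD$.

The continuous functions $f\circ x^k$ decrease pointwise to $0$. By Dini's theorem they do so uniformly. Applying Lemma~\ref{lem:length} to the tails of the sequences, we see that $x^k$ converges uniformly to a continuous map $x^\infty:\cD\to\cX$ with $f\circ x^\infty=0$. Put $u^\infty=Px^\infty$. By Proposition~\ref{prop:red}(ii), $\varphi$ vanishes on $u^\infty(\cD)$.

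By \eqref{eq:c}, we may assume that $\|u^{k+1}-u^k\|\le\frac12\|u^k\|$ on $\cD$ for all $k$. The map $u^0$ is the identity. By induction, the linear homotopy from $u^k$ to $u^{k+1}$ has no zero on $\partial\cD$. The Brouwer degree therefore satisfies
\begin{equation}\label{eq:deg}
\deg(u^k,\cD,0)=1\qquad\mbox{for all }k .
\end{equation}
Suppose that $u^\infty$ has no zero on $\partial\cD$. Then $\deg(u^\infty,\cD,0)=1$ by uniform convergence, so $u^\infty(\cD)$ contains a neighborhood of $0$ in $K$. Thus $\varphi$ vanishes near $0$, contrary to Proposition~\ref{prop:red}(iii).

Hence $u^\infty(v)=0$ for some $v\in\partial\cD$. The critical point $x^\infty(v)$ lies on the graph of $\gamma$, so $x^\infty(v)=0$. The sequence $\{x^k(v)\}$ is not constant because $v\neq0$. By Lemma~\ref{lem:cone} it lies in $\cC\setminus\cX$, and it is therefore slow.

(ii) If some iterate belongs to $\cX$, the sequence is eventually constant. Otherwise $s^k\ne0$ for all $k$. Write $g^k=\nabla f(x^k)$. If $\|g^k\|\le\frac{\epsilon_0}2\|s^k\|$ infinitely often, then by Lemmas~\ref{lem:enter} and~\ref{lem:cone} the sequence eventually lies in $\cC\setminus\cX$ and is slow. In the remaining case, $\|s^k\|\le C\|g^k\|$ for large $k$, and so $\|g^{k+1}\|\le C\|g^k\|^2$ by Fact~\ref{fact:opt}. Since $g^k\to0$, we get
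\[
\|x^{k+1}\|\le\sum_{j>k}\|s^j\|\le C\|g^{k+1}\|\le C\|g^k\|^2\le C\|x^k\|^2
\]
for large $k$. The final assertion follows from (i) and Fact~\ref{fact:yzs}(ii).
\end{proof}

\noindent{\bf Remark.} (a) Every trial value of $\sigma$ is accepted along the sequence in (i). The theorem therefore covers line search rules such as the one that starts each iteration with $\max\{\smin,\sigma_{k-1}/2\}$.

(b) Along a slow sequence, the objective gap is not $o(k^{-8})$. Indeed, Fact~\ref{fact:opt} and H\"older's inequality give $\sum_{j=k}^{2k-1}\|s^j\|\le Ck^{2/3}f(x^k)^{1/3}$. If $f(x^k)=o(k^{-8})$, summation over dyadic blocks would give $\|x^k\|=o(k^{-2})$.

\medskip
We obtain the following converse to the main theorem of \cite{YZS19}. Its hypotheses hold for every coercive polynomial, since a polynomial has finitely many critical values.

\begin{coro}\label{cor:global}
Let $f$ be analytic on $\RR^n$, and suppose that $\cX$ and the sublevel sets of $f$ are bounded. The following statements are equivalent.
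\begin{enumerate}
\item[(i)] The EB condition \eqref{eq:eb} holds.
\item[(ii)] Every point of $\cX$ is a local minimizer, and every CR sequence converges Q-quadratically.
\item[(iii)] Every point of $\cX$ is a local minimizer, and no CR sequence is slow.
\end{enumerate}
\end{coro}
\begin{proof}
The implication (i)$\Rightarrow$(ii) is \cite[Corollary 1 and Theorem 2]{YZS19}. The separation of critical values required there holds because $f$ is locally constant on the compact set $\cX$, by the \L{}ojasiewicz inequality. Clearly (ii) implies (iii). Under (iii), every point of $\cX$ is regular by Theorem~\ref{thm:main}, and \eqref{eq:eb} follows by compactness.
\end{proof}

\subsection{Exact Rates for Analytic Functions}
Now let $f$ be analytic near a singular local minimizer. Then $\varphi$ is analytic and not identically zero, so
\[
\varphi(u)=\varphi_d(u)+O(\|u\|^{d+1}),
\]
where $\varphi_d\ge0$ is a nonzero homogeneous polynomial of even degree $d\ge4$. Put
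\[
\mu=\max\{\varphi_d(u):u\in K,\ \|u\|=1\},\qquad \tau_k=\sum_{j<k}\sigma_j^{-1/2}\asymp k .
\]

\begin{fact}[{\cite[Proposition 4.2 and Lemma 4.3]{KMP00}}]\label{fact:kmp}
Let $\varphi\ge0$ be analytic near $0$, with $\varphi(0)=0$. There is a $c_0\in(0,1]$ such that $\|u\|\|\nabla\varphi(u)\|\ge c_0\varphi(u)$ near $0$. There is also a finite set $\Lambda$ of positive rationals with the following property. For each $\epsilon>0$ there are $\delta,c,C>0$ such that every small $u$ with $\varphi(u)>0$ and $|\langle\nabla\varphi(u),u\rangle|\ge\epsilon\|u\|\|\nabla\varphi(u)\|$ satisfies, for some $l\in\Lambda$,
\begin{equation}\label{eq:kmp}
\left|\frac{\langle\nabla\varphi(u),u\rangle}{\varphi(u)}-l\right|\le\|u\|^\delta,\qquad c\le\frac{\varphi(u)}{\|u\|^l}\le C .
\end{equation}
\end{fact}

\begin{thm}\label{thm:rate}
Let $f$ be analytic near a singular local minimizer $\bar x$.
\begin{enumerate}
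\item[(i)] For every slow CR sequence converging to $\bar x$, there are $l\in\Lambda$ with $l\ge d$ and $a>0$ such that
\begin{equation}\label{eq:rate}
f(x^k)-f(\bar x)\sim a\|x^k-\bar x\|^l,\qquad
\|x^k-\bar x\|\sim\left(\frac{2}{a\,l(l-3)^2\,\tau_k^2}\right)^{\frac1{l-3}} .
\end{equation}
\item[(ii)] The sequence in Theorem~\ref{thm:main}(i) can be chosen so that $l=d$, $a=\mu$, and $\dist(x^k,\cX)\asymp\|x^k-\bar x\|$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) We adapt the control function $\varphi(u)/\|u\|^l$ of \cite{KMP00} to CR steps. By the proof of Theorem~\ref{thm:main}(ii), the sequence eventually lies in $\cC\setminus\cX$. We discard finitely many iterates whenever convenient, which does not affect \eqref{eq:rate}. Write $u^k=Px^k$, $r_k=\|u^k\|$, $f_k=f(x^k)$, and
\[
\eta_k=\frac{\|u^{k+1}-u^k\|}{r_{k+1}},\quad
G_k=\frac{r_{k+1}\|\nabla\varphi(u^{k+1})\|}{\varphi(u^{k+1})},\quad
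\Delta_k=\log\frac{r_k}{r_{k+1}},\quad
\Phi_k=\log\frac{f_k}{f_{k+1}} .
\]
Then $G_k\ge c_0$, $\eta_k=O(r_k^{1/2})$ by \eqref{eq:c}, and $-2\eta_k\le\Delta_k\le\eta_k$.

Take $\psi(t)=Ct^{1/b}$, where $b\ge3$ is an upper bound for $\Lambda$. Lemma~\ref{lem:length} gives $r_k\le Cf_k^{1/b}$. Apply Fact~\ref{fact:kmp} with $\epsilon=c_0/(4b+4)$, and decrease $\delta$ so that $\delta\le\frac12$ and $\zeta(x^k)=O(r_k^\delta)$. By \eqref{eq:a} and \eqref{eq:d}, $f_k/f_{k+1}\ge1+(1-Cr_k^\delta)G_k\eta_k$. Since $\log(1+t)\ge t-t^2/2$ for $t\ge0$, we obtain
\begin{equation}\label{eq:Phi}
\Phi_k\ge\big(\min\{G_k,b+1\}-Cr_k^\delta\big)\eta_k .
\end{equation}
In particular $\eta_k\le C\min\{\Phi_k,1\}\le C(1-e^{-\delta\Phi_k/b})$, and therefore
\begin{equation}\label{eq:sum}
\sum_kr_k^\delta\eta_k\le C\sum_k\big(f_k^{\delta/b}-f_{k+1}^{\delta/b}\big)<\infty .
\end{equation}

We say that $k$ has \emph{type $\infty$} if $|\langle\nabla\varphi(u^{k+1}),u^{k+1}\rangle|<\epsilon r_{k+1}\|\nabla\varphi(u^{k+1})\|$. Otherwise its type is the number $l\in\Lambda$ for which $u^{k+1}$ satisfies \eqref{eq:kmp}. If $k$ has type $\infty$, then expanding $r_k^2$ and using \eqref{eq:b} gives
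\[
\Delta_k\le\frac{\langle u^{k+1},u^k-u^{k+1}\rangle}{r_{k+1}^2}+\frac{\eta_k^2}2\le2\epsilon\eta_k .
\]
As $\Phi_k\ge\frac34c_0\eta_k$, such an index satisfies
\begin{equation}\label{eq:inf}
\Phi_k-t\Delta_k\ge\tfrac14c_0\eta_k\qquad\mbox{for all }t\in(0,b+1].
\end{equation}
If all large $k$ had type $\infty$, then $f_k/r_k^{b+1}$ would eventually decrease, contradicting $r_k^b\le Cf_k$ and $r_k\to0$. Let $l\in\Lambda$ be the smallest type that occurs infinitely often, and set
\[
\beta_k=\min\{|G_k-l|,1\}\,\eta_k+(\eta_k-\Delta_k)\ge0 .
\]
We claim that for all large $k$,
\begin{equation}\label{eq:beta}
\Phi_k-l\Delta_k+Cr_k^\delta\eta_k\ge c\beta_k .
\end{equation}
For type $\infty$, this follows from \eqref{eq:inf} and $\beta_k\le4\eta_k$. Every other large index has type at least $l$, so $G_k\ge l-Cr_k^\delta$ by \eqref{eq:kmp}. Then $\min\{G_k,b+1\}-l\ge\min\{|G_k-l|,1\}-Cr_k^\delta$, and the claim follows from \eqref{eq:Phi}.

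The partial sums $\sum_{j\le k}(\Phi_j-l\Delta_j)=\log(f_0/r_0^l)-\log(f_{k+1}/r_{k+1}^l)$ are bounded above along the indices of type $l$, by \eqref{eq:a} and \eqref{eq:kmp}. Together with \eqref{eq:sum} and \eqref{eq:beta}, this shows that they converge and that $\sum_k\beta_k<\infty$. Hence $f_k\sim ar_k^l$ for some $a>0$. Since $\varphi(u)=O(\|u\|^d)$, we have $l\ge d$.

Finally, let $\nu=(l-3)/2$, $y_k=r_k^{-\nu}$ and $S_k=\sum_{j<k}\eta_jy_j$. We have $y_k\to\infty$, and $y_j\le Cy_k$ for $j\le k$ because $f_k$ decreases. Dominated convergence gives $\sum_{j<k}\beta_jy_j=o(y_k)$. By \eqref{eq:b}, $\frac12\sigma_k\eta_k^2r_k^2\sim aG_kr_k^{l-1}$. Using also $G_k\ge c_0$, we obtain
\begin{align*}
y_{k+1}-y_k&=(e^{\nu\Delta_k}-1)y_k=\big[(\nu+o(1))\eta_k+O(\beta_k)\big]y_k,\\
\sigma_k^{-1/2}&=(1+o(1))(2aG_k)^{-1/2}\eta_ky_k=\big[\big((2al)^{-1/2}+o(1)\big)\eta_k+O(\beta_k)\big]y_k .
\end{align*}
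Summing the first relation shows that $S_k\to\infty$ and $y_k\sim\nu S_k$. Summing the second gives $\tau_k\sim(2al)^{-1/2}S_k$. Thus $y_k\sim\nu\sqrt{2al}\,\tau_k$. Since $\|x^k\|\sim r_k$, this proves \eqref{eq:rate}.

\smallskip
(ii) Let $h(u)=\varphi_d(u)/\|u\|^d\le\mu$. Then $\nabla h(u)\perp u$, $D^jh(u)=O(\|u\|^{-j})$, and
\[
\nabla\varphi(u)=d\,h(u)\|u\|^{d-2}u+\|u\|^d\nabla h(u)+O(\|u\|^d).
\]
Consider a step from a point of $\cC\setminus\cX$ near $0$ such that $h(u^+)\ge\mu/2$, and write $r=\|u\|$ and $r_+=\|u^+\|$. Both $\|\nabla\varphi(u^+)\|$ and $\langle\nabla\varphi(u^+),u^+\rangle/r_+$ are of exact order $r^{d-1}$. By \eqref{eq:b}, $\|p\|\asymp r^{(d-1)/2}$ and $p=-t\nabla\varphi(u^+)+O(r\|p\|)$, where $t>0$ and $tr^{d-1}\asymp\|p\|$. It follows that
\begin{equation}\label{eq:rad}
r-r_+\ge-\langle u^+,p\rangle/r_+\ge c\|p\| .
\end{equation}
Moreover,
\[
h(u^+)-h(u)\le\langle\nabla h(u^+),p\rangle+C\frac{\|p\|^2}{r^2}\le C\|p\|+C\frac{\|p\|^2}{r^2}\le C\frac{\|p\|}{\sqrt r},
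\]
where we dropped the nonpositive term $-tr_+^d\|\nabla h(u^+)\|^2$. By \eqref{eq:rad}, there is thus a constant $A$ such that $V(u)=h(u)+A\sqrt{\|u\|}$ satisfies $V(u^+)\le V(u)$ for every such step.

We return to the maps $u^k$ in the proof of Theorem~\ref{thm:main}(i), with $\rho$ so small that $A\sqrt{\|u^k\|}\le\mu/2$ on $\cD$ for all $k$. The sets
\[
E_k=\{v\in\partial\cD:V(u^k(v))\ge\mu\}
\]
are compact. If $v\in E_{k+1}$, then $h(u^{k+1}(v))\ge\mu/2$, and so $v\in E_k$ by the preceding paragraph (or trivially, if the step is zero). By \eqref{eq:deg}, $u^k(\partial\cD)$ meets every ray from the origin in $K$: otherwise the degree would be constant along the ray, whereas it vanishes far away. Taking a ray on which $h=\mu$ shows that $E_k\neq\emptyset$.

Hence there is a $v\in\bigcap_kE_k$. Along its sequence we have $h(u^k)\ge\mu-A\sqrt{r_k}\ge\mu/2$, so $\varphi(u^k)>0$ and $x^k\notin\cX$. By \eqref{eq:rad}, $r_k-r_{k+1}\ge cr_k^{(d-1)/2}$, so $r_k\to0$ and $h(u^k)\to\mu$. Thus the sequence is slow and $f(x^k)\sim\mu\|x^k\|^d$, which identifies $l$ and $a$. Finally, $\varphi>0$ on a ball of radius $cr_k$ about $u^k$, whereas $\varphi(Pz)=0$ for $z\in\cX$ near $0$. Therefore $\dist(x^k,\cX)\ge cr_k$.
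\end{proof}

\section{Sharpness of the Assumptions}\label{sec:sharp}
In this section we show that with slightly less smoothness, negative curvature can deflect every CR sequence from a singular minimizer. For an integer $q\ge3$, define $f:\RR^2\to\RR$ by $f(0,0)=0$ and
\begin{equation}\label{eq:ex}
f(x,y)=x^{4q-2}+R(x,y)+x^2y^{12q},\qquad R(x,y)=\frac{x^{6q-2}}{x^{2q}+y^2}.
\end{equation}
The term $R$ is a narrow ridge along the $x$-axis. We write $z=(x,y)$ and denote partial derivatives by subscripts.

\begin{thm}\label{thm:sharp}
The function \eqref{eq:ex} has the following properties.
\begin{enumerate}
\item[(i)] It is of class $C^{3,\alpha}$ with $\alpha=1-2/q$ and satisfies Assumption~\ref{ass:kl} at the origin. Its critical points are its global minimizers and form the line $x=0$. The origin is singular, and all other minimizers are regular.
\item[(ii)] Near the origin, every step passes the test \eqref{eq:test}. Every CR sequence with $z^0\neq0$ sufficiently close to the origin converges Q-quadratically to a minimizer other than the origin.
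\end{enumerate}
\end{thm}
\begin{proof}
(i) Let $N(z)=(x^{2q}+y^2)^{1/2}$, which is locally Lipschitz. We have $R(tx,t^qy)=t^{4q-2}R(x,y)$ and $N(tx,t^qy)=t^qN(x,y)$ for $t>0$, and each differentiation lowers the weighted degree by at most $q$. Hence $\|D^jR\|\le CN^{3+\alpha-j}$ for $0<N\le1$ and $j\le4$. In particular, $R$ is $C^3$ and its derivatives up to order three vanish at $0$.

Let $z,z'$ be near $0$ with $N(z)\ge N(z')$. If $\|z-z'\|\le cN(z)$ for a small $c$, then $N\ge N(z)/2$ on $[z,z']$, so
\[
\|D^3R(z)-D^3R(z')\|\le CN(z)^{\alpha-1}\|z-z'\|\le C\|z-z'\|^\alpha .
\]
Otherwise the left-hand side is at most $CN(z)^\alpha\le C\|z-z'\|^\alpha$. Thus $f\in C^{3,\alpha}$.

Since $xR_x\ge(4q-2)R$, we have $xf_x\ge2f$. Together with $|x|\le f^{1/(4q-2)}$, this identifies the critical points and gives Assumption~\ref{ass:kl} with $\psi(t)=(2q-1)t^{1/(4q-2)}$. It also gives $|f_x|\ge2y^{12q}\dist(z,\cX)$, so the nonzero minimizers are regular. The origin is singular because $\nabla f(x,0)=O(|x|^{4q-3})$.

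\smallskip
(ii) As $D^3f(0)=0$, the Hessian is $\smin$-Lipschitz near $0$. With Fact~\ref{fact:yzs}(i), this implies the first claim. By Lemma~\ref{lem:length}, a CR sequence started close enough to $0$ stays in any prescribed neighborhood of $0$ and converges to a minimizer. By Fact~\ref{fact:yzs}(ii), it suffices to show that the limit is not $0$. Let $z\ne0$ be an iterate.

\emph{Case 1: $|x|\le y^2$.} Here $f(z)\le3y^{2(4q-2)}$. By Lemma~\ref{lem:length}, the remaining steps have total length at most $Cf(z)^{1/(4q-2)}\le Cy^2<|y|$. Hence the limit is not $0$.

\emph{Case 2: $|x|>y^2$.} We claim that the step $s=(s_1,s_2)$ satisfies $|y+s_2|>|y|$. Write $R=x^{4q-2}B(y/x^q)$ with $B(t)=1/(1+t^2)$, and note that $t^iB^{(j)}(t)$ is bounded for $i\le j$. This gives $\|g\|\le C|x|^{3q-2}$ and $\|H\|\le C|x|^{2q-2}$. By \eqref{eq:opt}, $\frac\sigma2\|s\|^2\le\|g\|+\|H\|\|s\|$, and hence $\|s\|\le C|x|^3$.

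Let $W=2x^{6q-2}/(x^{2q}+y^2)^2$, so that $R_y=-yW$. The second row of the equation in \eqref{eq:opt} reads
\begin{equation}\label{eq:row}
(f_{yy}+\lambda)s_2=y\big[W+W_xs_1-12q\,y^{12q-2}(x^2+2xs_1)\big].
\end{equation}
Near $0$ we have $|W_x|\le CW/|x|$, $W\ge x^{6q-2}$, and $x^2y^{12q-2}\le|x|^{6q+1}$. The bracket is therefore positive. Also, $f_{yy}+\lambda\ge0$ by \eqref{eq:opt}. If $y\ne0$, then \eqref{eq:row} shows that $s_2$ is nonzero and has the sign of $y$.

If $y=0$, then $H$ is diagonal with $f_{xx}>0$ and $f_{yy}=-2x^{2q-2}$, so $\lambda\ge2x^{2q-2}$. If we had $s_2=0$, the first row of the equation in \eqref{eq:opt} would give
\[
\frac{8}{\smax}\,x^{4q-4}\le\frac{2\lambda^2}{\sigma}=\lambda\|s\|\le|f_x|=(8q-4)|x|^{4q-3},
\]
which is false for small $x\neq0$. This proves the claim.

Thus $|y^k|$ increases strictly as long as Case~2 applies. If it applies forever, the limit is not $0$. Otherwise the first iterate outside Case~2 is nonzero, and Case~1 applies.
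\end{proof}

Since $q$ is arbitrary, $C^{3,1}$ cannot be replaced by $C^{3,\alpha}$ in Theorem~\ref{thm:main}(i) for any $\alpha<1$. Note that gradient descent with a small step size does converge to the origin along the $x$-axis. The avoidance is caused by the second-order condition in \eqref{eq:opt}.

\medskip
\noindent{\bf Remark.} The K\L{} property cannot be dropped either, even if $f\in C^\infty$. Let $f(x)=e^{-1/x^2}\sin^2(1/x)$. As a function of $1/x$, $\log f$ has a negative second derivative between consecutive zeros of $f$. The nonzero critical points are therefore nondegenerate minimizers and maximizers. The latter accumulate at $0$, so $0$ is singular. Near $0$ we have $|f'''|<\smin$. For a step with $s>0$, \eqref{eq:opt} gives $g\le0$ and
\[
f'(x+t)<g+Ht+\tfrac\sigma2t^2\le0\qquad\mbox{for }0<t\le s,
\]
and the case $s<0$ is symmetric. No step crosses a critical point, so every CR sequence started at a small $x^0\ne0$ converges Q-quadratically to an adjacent nondegenerate minimizer.

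\section{Applications to Structured Nonconvex Optimization Problems}\label{sec:app}
Quadratic convergence of the CR method was proved in \cite{YZS19} for Gaussian phase retrieval and for low-rank matrix recovery with known rank. In this section we show that it is lost in natural variants of both problems. For simplicity we take $\sigma_k\equiv\sigma$.

\begin{prop}\label{prop:ls}
Let $f=\frac12\|F\|^2$, where $F$ is analytic and $F(\bar x)=0$. Let $J=DF(\bar x)$, and let $\Pi$ be the orthogonal projection onto $(\range J)^\perp$. Suppose that
\[
\mu_4:=\max\big\{\tfrac18\|\Pi D^2F(\bar x)[u,u]\|^2: u\in\ker J,\ \|u\|\le1\big\}>0 .
\]
Then there is a CR sequence with $\|x^k-\bar x\|\sim\sigma/(2\mu_4k^2)$, $\dist(x^k,\cX)\asymp k^{-2}$, and $f(x^k)\sim\mu_4\|x^k-\bar x\|^4$.
\end{prop}
\begin{proof}
Take $\bar x=0$. Here $K=\ker J$. At $x=u+\gamma(u)$ we have $F(x)=J\gamma(u)+\frac12D^2F(0)[u,u]+O(\|u\|^3)$ and $0=Q\nabla f(x)=J^TF(x)+O(\|u\|^3)$. Hence $(I-\Pi)F(x)=O(\|u\|^3)$, and
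\[
\varphi(u)=\tfrac18\|\Pi D^2F(0)[u,u]\|^2+O(\|u\|^5).
\]
Thus $\bar x$ is singular with $d=4$ and $\mu=\mu_4$, and Theorem~\ref{thm:rate} applies.
\end{proof}

\subsection{Phase Retrieval}
Identify a signal in $\CC^n\cong\RR^{2n}$ with a polynomial $Z$ of degree less than $n$. Fourier measurements of $Z^\star$ at $m\ge2n-1$ distinct points $\xi_j$ of the unit circle lead to the objective
\[
f(Z)=\frac1{2m}\sum_{j=1}^m\big(|Z(\xi_j)|^2-|Z^\star(\xi_j)|^2\big)^2 .
\]

\begin{coro}
If $Z^\star$ has a simple zero $\xi_0$ on the unit circle, then some CR sequence converges to $Z^\star$ with $\dist(Z^k,\cX)\asymp k^{-2}$ and $f(Z^k)\asymp k^{-8}$.
\end{coro}
\begin{proof}
The polynomial $Y(\xi)=Z^\star(\xi)(\xi+\xi_0)/(\xi-\xi_0)$ satisfies $\Re(\overline{Z^\star}Y)=0$ on the circle, so $Y\in\ker J$. A trigonometric polynomial of degree less than $n$ is determined by its $m$ samples. Those corresponding to $\range J$ vanish at $\xi_0$. The vector $D^2F[Y,Y]$ corresponds to a positive multiple of $|Y|^2$, which does not vanish there. Hence $\mu_4>0$.
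\end{proof}

\subsection{Low-Rank Matrix Recovery}
Let $X^\star\in\RR^{n\times n}$. The second statement below is an instance in which regular minimizers accumulate at a singular one, as they do in Theorem~\ref{thm:sharp}.

\begin{coro}
\begin{enumerate}
\item[(i)] Let $X^\star\succeq0$ with $\rank X^\star<r\le n$, and let $f(U)=\frac1{4m}\|\mathcal A(UU^T-X^\star)\|^2$ on $\RR^{n\times r}$. Suppose that the kernel of the linear map $\mathcal A:\RR^{n\times n}\to\RR^m$ contains no nonzero symmetric matrix of rank at most $2r$. Then every global minimizer is the limit of a CR sequence with $\dist(U^k,\cX)\asymp k^{-2}$.
\item[(ii)] Let $\rank X^\star<n$, and let $f(U,V)=\frac12\|UV^T-X^\star\|_F^2$ for $U,V\in\RR^{n\times n}$. Every global minimizer with $\bar U^T\bar U=\bar V^T\bar V$ is a limit of regular minimizers. It is also the limit of a CR sequence with
\[
\|(U^k,V^k)-(\bar U,\bar V)\|_F\sim\frac{4\sigma}{k^2},\qquad f(U^k,V^k)\sim\frac{32\sigma^4}{k^8}.
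\]
\end{enumerate}
\end{coro}
\begin{proof}
(i) A global minimizer $\bar U$ satisfies $\bar U\bar U^T=X^\star$. Choose unit vectors $v\in\ker\bar U$ and $w\perp\range\bar U$. Then $wv^T\in\ker J$, and the second derivative of $F$ in this direction is a positive multiple of $\mathcal A(ww^T)$. If it belonged to $\range J$, the assumption on $\mathcal A$ would give $ww^T=\bar UY^T+Y\bar U^T$ for some $Y$. Multiplying by $w^T$ on the left and by $w$ on the right would give $1=0$. Hence $\mu_4>0$.

(ii) We have $\ker\bar U=\ker\bar V\ne\{0\}$. Let $E$ map this kernel isomorphically onto $(\range\bar U)^\perp$ and vanish on its orthogonal complement. For $t\ne0$, the pair $(\bar U+tE,\bar V)$ is a minimizer whose first factor is invertible. There $DF$ is surjective, so $\dist(\cdot,\cX)\le C\|F\|\le C\|\nabla f\|$ nearby, and the minimizer is regular.

At $(\bar U,\bar V)$ we have $J(A,B)=A\bar V^T+\bar UB^T$, and the second derivative of $F$ in the direction $(A,B)$ is $2AB^T$. Its Frobenius norm is at most $\|A\|_F^2+\|B\|_F^2$, so $\mu_4\le\frac18$. Equality is attained at $A=w_1v^T/\sqrt2$ and $B=w_2v^T/\sqrt2$, where $v\in\ker\bar U$, $w_1\perp\range\bar U$ and $w_2\perp\range\bar V$ are unit vectors.
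\end{proof}

\section{Conclusions}\label{sec:concl}
For $C^{3,1}$ functions with the K\L{} property, the EB condition at a local minimizer is equivalent to the quadratic convergence of all CR sequences that approach it. When the condition fails, some sequence converges to that minimizer no faster than $k^{-2}$, and for analytic functions every slow sequence follows an exact power law. Below $C^{3,1}$ the equivalence breaks down, because negative curvature can deflect every sequence to a regular minimizer.

Our results assert that slow sequences exist. They do not say when the corresponding initial points form a set of positive measure. The proofs also use the lower bound $\smin>0$ in an essential way, through \eqref{eq:key}. We do not know whether a rule that lets $\sigma_k\to0$ can avoid singular minimizers of analytic functions when regular ones lie nearby.

\begin{thebibliography}{99}
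\bibitem{AKZ23} H.~Abbaszadehpeivasti, E.~de Klerk, and M.~Zamani, \emph{Conditions for linear convergence of the gradient method for non-convex optimization}, Optim. Lett., 17 (2023).
\bibitem{AS88} D.~Adams and L.~Simon, \emph{Rates of asymptotic convergence near isolated singularities of geometric extrema}, Indiana Univ. Math. J., 37 (1988).
\bibitem{CCR15} A.~Carlotto, O.~Chodosh, and Y.~A. Rubinstein, \emph{Slowly converging Yamabe flows}, Geom. Topol., 19 (2015).
\bibitem{CGT10} C.~Cartis, N.~I.~M. Gould, and Ph.~L. Toint, \emph{On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems}, SIAM J. Optim., 20 (2010).
\bibitem{CGT11} C.~Cartis, N.~I.~M. Gould, and Ph.~L. Toint, \emph{Adaptive cubic regularisation methods for unconstrained optimization. Part I}, Math. Program., 127 (2011).
\bibitem{CH24} B.~Choi and P.-K. Hung, \emph{Thom's gradient conjecture for nonlinear evolution equations}, arXiv:2405.17510.
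\bibitem{DDJ24} D.~Davis, D.~Drusvyatskiy, and L.~Jiang, \emph{Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth}, preprint, 2024.
\bibitem{F20} P.~M.~N. Feehan, \emph{On the Morse--Bott property of analytic functions on Banach spaces with \L{}ojasiewicz exponent one half}, Calc. Var. Partial Differential Equations, 59 (2020).
\bibitem{FP78} C.~Fefferman and D.~H. Phong, \emph{On positivity of pseudo-differential operators}, Proc. Natl. Acad. Sci. USA, 75 (1978).
\bibitem{G81} A.~Griewank, \emph{The modification of Newton's method for unconstrained optimization by bounding cubic terms}, Tech. Report NA/12, University of Cambridge, 1981.
\bibitem{JO25} C.~Josz and W.~Ouyang, \emph{Reachability of gradient descent}, arXiv:2509.12165.
\bibitem{K98} K.~Kurdyka, \emph{On gradients of functions definable in o-minimal structures}, Ann. Inst. Fourier, 48 (1998).
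\bibitem{KMP00} K.~Kurdyka, T.~Mostowski, and A.~Parusi\'nski, \emph{Proof of the gradient conjecture of R.~Thom}, Ann. of Math., 152 (2000).
\bibitem{L63} S.~\L{}ojasiewicz, \emph{Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels}, in Les \'Equations aux D\'eriv\'ees Partielles, CNRS, Paris, 1963.
\bibitem{NP06} Yu.~Nesterov and B.~T. Polyak, \emph{Cubic regularization of Newton method and its global performance}, Math. Program., 108 (2006).
\bibitem{RB23} Q.~Rebjock and N.~Boumal, \emph{Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions}, arXiv:2303.00096.
\bibitem{YZS19} M.-C. Yue, Z.~Zhou, and A.~M.-C. So, \emph{On the quadratic convergence of the cubic regularization method under a local error bound condition}, SIAM J. Optim., 29 (2019). Numbering follows arXiv:1801.09387.
\bibitem{ZWL18} Y.~Zhou, Z.~Wang, and Y.~Liang, \emph{Convergence of cubic regularization for nonconvex optimization under K\L{} property}, in Advances in Neural Information Processing Systems, 2018; arXiv:1808.07382.
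\end{thebibliography}
\end{document}
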